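# A Square-Root Limit on the Time Headway of Linearly Controlled Platoons with Unknown Actuation Lag and Dead Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far Vehicle-to-Vehicle (V2V) communication and acceleration feedback can reduce the employable time headway when the actuator has a dead time as well as a parasitic lag. The lag is an unknown constant in $(0,\tau_0]$ and the dead time is an unknown constant in $[0,\delta_0]$. All vehicles use the same finite-dimensional linear time-invariant controller, of any order. It receives the position, velocity and acceleration of the vehicle itself and of $r$ predecessors, without communication delay. Let $h_*=\sqrt{\delta_0(2\tau_0+\delta_0)}$. We show the following: (1) robust string stability requires a headway of at least $h_*/r$; (2) a controller with three states achieves every headway above $1.21\,h_*/r$; (3) if the dead time is replaced by its first-order Padé approximant, the infimum is exactly $h_*/r$; and (4) with constant gains, the infimum is exactly $(\tau_0+\delta_0)/r$ in both models. If the dead time is known to equal $\delta_0$, the headway must still be at least $h_*/(2r)$.

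## I. Introduction

V2V communication allows vehicles to follow one another more closely. How much of the remaining distance is due to the choice of control law, and how much is forced by the actuator?

Under the Constant Time Headway Policy (CTHP), the desired gap grows with speed at a rate $h_w$, the time headway. If the actuation lag is only known to be at most $\tau_0$, the usual on-board control law needs $h_w\ge2\tau_0$ [2]. Darbha, Konduri and Pagilla [1] showed that the positions, velocities and accelerations of $r$ predecessors make every headway above $2\tau_0/(1+r)$ employable. They left open how much further the headway can be reduced.

Remark 3 of [1] identifies a difficulty with this question. If a vehicle also feeds back its own acceleration, as in [3], the first-order lag model permits an arbitrarily small headway. The remark argues that a more refined actuator model would limit the feedback gain, and hence the headway. We add a dead time to the model and determine the resulting limit.

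Later work has mostly studied particular control laws. Bian et al. [4] obtained the bound $2\tau/(2rk_a+1)$, which vanishes as the acceleration gain $k_a$ grows. Communication delays were included in [5], [6]. Ma, Pagilla and Darbha [7] replaced the lag by a dead time of at most $\delta_0$ and showed that headways above $4\delta_0/((1+r)(1+rk_a))$ suffice, where $0\le rk_a<1$. Lag and dead time appear together in [8], where the headway condition for an on-board law involves their sum, and in model-based designs such as [9]. The limitations in [10], [11] cover broad classes of linear controllers, but concern the growth of disturbances with platoon length. We know of no earlier headway bound that accounts for an unknown lag and a dead time and holds for linear controllers of every order.

We prove three results for identical finite-dimensional linear controllers that use measured motion only. (1) None of them can go below $\sqrt{\delta_0(2\tau_0+\delta_0)}/r$. (2) Two acceleration filters bring the law of [1] within 21% of this limit, and arbitrarily close to it in the Padé model. (3) Constant gains cannot go below $(\tau_0+\delta_0)/r$, even with feedback of the vehicle's own acceleration. Thus, for a short dead time, the limit is of the order of the geometric mean of the two parasitic times, and reaching it requires a dynamic controller.

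The lower bound rests on showing that string stability at headway $h_w$ implies robust stabilization of a fictitious unstable pole at $2/(rh_w)$. This step uses the removal of a pole from a positive-real function, a device from network synthesis [12]. We then adapt Tannenbaum's gain-margin argument [13]. The delay-margin bound of Middleton and Miller [14] suggested this route.

Section II describes the problem and Section III gives the results. Section IV evaluates them for typical parameters, and Section V concludes. The longer proofs are in the Appendix.

## II. Background and Problem Description

Consider a homogeneous platoon with vehicle model

$$\ddot x_i=a_i,\qquad \tau\dot a_i+a_i=Q(s)\,u_i, \tag{1}$$

where $s$ also denotes differentiation in time. We use two models of the delay element:

$$Q(s)=e^{-\delta s}\quad\text{(dead-time model)},\qquad Q(s)=\frac{1-\delta s/2}{1+\delta s/2}\quad\text{(Padé model)}.$$

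The second is a common substitute for the first in platoon design [15]. Let $\mathbb C_+$ be the open right half-plane. In both models $|Q|\le1$ on $\overline{\mathbb C}_+$ and $Q(s)=1-\delta s+O(s^2)$. For $\omega\ge0$, we have $Q(j\omega)=e^{-j\phi}$ with $0\le\phi\le\delta\omega$.

Let $d$ be the standstill distance, and let $e_i=x_i-x_{i-1}+d+h_wv_i$ be the spacing error, with $h_w>0$. A *linear controller* is a law

$$q(s)\,u_i=\sum_{l=0}^{r}n_l(s)\,(x_{i-l}-ld), \tag{2}$$

where $q$ and $n_l$ are real polynomials, $q$ is monic of degree $m$, and $\deg n_l\le m+2$. This describes any finite-dimensional linear time-invariant use of the available positions, velocities and accelerations. The controller may be unstable and its gains may have any sign. The case $m=0$ is that of *constant gains*, and it includes every law in [1].

Put $n=\sum_l n_l$ and $\tilde n=\sum_l l\,n_l$. The controller implements the CTHP with headway $h_w$ if

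$$n(0)=0,\qquad n'(0)+h_w\tilde n(0)=0,\qquad \tilde n(0)\neq0. \tag{3}$$

The equalities say that travel at any constant speed with zero spacing errors is an equilibrium. The last condition says that no other uniform spacing is an equilibrium. We assume (3) throughout.

Define

$$F(s,w)=s^2q(s)(1+\tau s)-Q(s)\sum_{l=0}^r n_l(s)w^l,\qquad H_l(s)=\frac{Q(s)n_l(s)}{F(s,0)}. \tag{4}$$

Behind the first $r$ followers, spacing errors propagate by $E_i=\sum_{l=1}^rH_lE_{i-l}$. We use the criterion of [1]. The platoon is *string stable* if $F(s,0)$ has no zeros in $\overline{\mathbb C}_+$ and, for every real $\omega$, all roots of

$$P(z)=z^r-\sum_{l=1}^rH_l(j\omega)z^{r-l}$$

satisfy $|z|\le1$. The condition $\sum_{l=1}^r\|H_l\|_\infty\le1$ is sufficient for the requirement on the roots. As in [1], vehicles with fewer than $r$ predecessors do not enter the criterion.

Fix $\tau_0,\delta_0>0$. The platoon is *robustly string stable* if one controller makes it string stable for all $\tau\in(0,\tau_0]$ and $\delta\in[0,\delta_0]$. The minimum employable time headway $h_{\min}$ is the infimum of the headways for which such a controller exists. We write

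$$h_*=\sqrt{\delta_0(2\tau_0+\delta_0)}.$$

## III. CTHP with Communicated Information and Acceleration Feedback

### A. CTHP with an Arbitrary Linear Controller

**Theorem 1.** *Consider any linear controller (2)–(3).*

*(a) If the platoon is string stable in the Padé model for $\delta=\delta_0$ and all $\tau\in(0,\tau_0]$, then $h_w\ge h_*/r$.*

*(b) If the platoon is robustly string stable in the dead-time model, then it is robustly string stable in the Padé model. Hence $h_w\ge h_*/r$.*

*(c) If the platoon is string stable in the dead-time model for $\delta=\delta_0$ and all $\tau\in(0,\tau_0]$, then $h_w\ge h_*/(2r)$.*

**Remark 1.** The dead time prevents feedback from fully masking the unknown lag, however many states the controller has. Parts (a) and (c) show that this remains true when the dead time is known exactly.

The proof is in Appendix A. It uses the following lemma, which is also proved there.

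**Lemma 1.** *For a linear controller, put*

$$c=\frac{2}{rh_w},\qquad p(s)=\frac1s\Big[\frac2r\,\tilde n(s)-n(s)+\frac cs\,n(s)\Big].$$

*Then $p$ is a polynomial of degree at most $m+1$. For given $\tau>0$ and $\delta\ge0$, in either model:*

*(a) The platoon is string stable if and only if $F(s,w)\ne0$ for all $s\in\overline{\mathbb C}_+$ and $|w|<1$.*

*(b) If the platoon is string stable, then the function*

$$M_\tau(s)=(s-c)\,q(s)(1+\tau s)+Q(s)\,p(s) \tag{5}$$

*has no zeros in $\mathbb C_+$.*

*(c) If the platoon is string stable, then $c\delta\le2$.*

The function (5) is the characteristic function of a feedback loop containing the actuator and an unstable pole at $c$. The polynomials $p$ and $q$ do not depend on the actuator.

### B. CTHP with Filtered Acceleration Feedback

Choose weights $\alpha_1,\dots,\alpha_r\ge0$ with sum one, and let $\bar l=\sum_l l\alpha_l$. We start from the control law of [1],

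$$\xi_i=\sum_{l=1}^r\alpha_l\big[k_aa_{i-l}-k_v(v_i-v_{i-l})-k_p(x_i-x_{i-l}+ld+lh_wv_i)\big],$$

and pass it through an inner loop:

$$u_i=-B(s)\,a_i+\frac{N(s)}{1+\varepsilon s}\,\xi_i, \tag{6}$$

$$B(s)=(K-1)\frac{1+T_1s}{1+Ts},\qquad N(s)=K\,\frac{(1+T_2s)^2}{(1+Ts)^2}.$$

For $k_p>0$, this is a linear controller that satisfies (3), with $q$ proportional to $(1+Ts)^2(1+\varepsilon s)$. It has three states. Given $K\ge1$, the time constants and a quantity $\mu$ are chosen from Table I.

**Table I. Filter parameters.**

| Model | $T$ | $T_1$ | $T_2$ | $\mu$ |
|---|---|---|---|---|
| Padé | $\frac{K\delta_0}{2}$ | $\frac{\delta_0}{2}$ | $\frac{\delta_0}{2}$ | $\frac{2\tau_0+\delta_0}{2K}+\frac{K\delta_0}{2}$ |
| Dead time | $\frac{(2K+1)\delta_0}{3}$ | $\frac{\delta_0}{3}$ | $\frac{(K+1)\delta_0}{2K}$ | $\frac{\tau_0}{K}+\frac{(2K+1)\delta_0}{3}$ |

**Theorem 2.** *In either model, suppose that $\bar l\,h_w>\mu$. Then there exist $\varepsilon,k_a,k_v,k_p>0$ such that the law (6) is robustly string stable. Moreover, $\sum_{l=1}^r\|H_l\|_\infty\le1$ for all $\tau\in(0,\tau_0]$ and $\delta\in[0,\delta_0]$.*

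The position loop is handled by the following lemma. It extends the gain selection of [1] and is proved in Appendix B.

**Lemma 2.** *Consider a family of real transfer functions $G$ that are analytic and bounded by one on $\overline{\mathbb C}_+$, with no zeros on the imaginary axis. Write $L=1/G$ and $R=|L(j\omega)|$. Suppose that there are constants $\bar\mu,C,\rho>0$, common to the family, such that*

*(i) $|L(s)-1|\le C|s|$ for $s\in\overline{\mathbb C}_+$ with $|s|\le\rho$;*

*(ii) $\operatorname{Im}L(j\omega)\le\bar\mu\omega+C\omega(R^2-1)$ and $\operatorname{Re}L(j\omega)\le1+C\omega^2R^2$ for $\omega>0$.*

*Then for every $\bar h>\bar\mu$ there exist $k_a\in(0,1)$ and $k_v,k_p>0$ with the following property. For every $G$ in the family, with $\gamma=k_v+\bar hk_p$, the denominator of*

$$H(s)=\frac{G(s)(k_as^2+k_vs+k_p)}{s^2+G(s)(\gamma s+k_p)} \tag{7}$$

*has no zeros in $\overline{\mathbb C}_+$, and $\|H\|_\infty\le1$.*

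*Proof of Theorem 2.* Choose the unit of time so that $\delta_0=1$, and put $\kappa=K-1$.

*1) A frequency inequality.* We claim that, for all $\delta\in[0,1]$,

$$1+\operatorname{Re}\big(Q(j\omega)B(j\omega)\big)\ge|N(j\omega)|. \tag{8}$$

By symmetry, take $\omega\ge0$. The difference of the two sides, multiplied by $1+T^2\omega^2$, is

$$\Phi=1+T^2\omega^2+\kappa\big[(1+T_1T\omega^2)\cos\phi-(T-T_1)\,\omega\sin\phi\big]-K(1+T_2^2\omega^2).$$

In the Padé model, put $y=\omega/2$ and $t=\tan(\phi/2)=\delta y$, so that $0\le t\le y$. Substitution gives

$$\Phi=\kappa\big[Ky^2-1+(1+Ky^2)\cos\phi-\kappa y\sin\phi\big]=\frac{2\kappa(y-t)(Ky+t)}{1+t^2}\ge0.$$

In the dead-time model we use the Cusa–Huygens inequality $\sin\phi\le\phi(2+\cos\phi)/3$. It holds for all $\phi\ge0$, because

$$\frac{d}{d\phi}\Big[\frac\phi3-\frac{\sin\phi}{2+\cos\phi}\Big]=\frac{(1-\cos\phi)^2}{3(2+\cos\phi)^2}\ge0.$$

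Since $\phi\le\omega$ and $T_1=1/3<T$, the bracket in $\Phi$ is at least

$$\cos\phi+\omega^2\Big[\frac{2+\cos\phi}{9}-\frac{2T}{3}\Big]\ \ge\ 1-\omega^2\Big[\frac7{18}+\frac{2T}3\Big].$$

Using $T-2\kappa/3=1$, we obtain

$$\Phi\ge\omega^2\Big[T-\frac{7\kappa}{18}-KT_2^2\Big]=\omega^2\,\frac{(K-1)(K+9)}{36K}\ge0.$$

This proves (8).

*2) Inner loop.* Equations (1) and (6) give $a_i=G(s)\xi_i$, where

$$G=\frac{QN}{(1+\varepsilon s)(1+\tau s+QB)}.$$

The function $1+QB$ is bounded and analytic on $\overline{\mathbb C}_+$. By (8) and the minimum principle, its real part there is at least $\inf_\omega|N(j\omega)|>0$. The same is then true of $1+\tau s+QB$, so $G$ is bounded and analytic.

On the imaginary axis $G$ has no zeros, and (8) gives

$$R^2\ge1+\varepsilon^2\omega^2. \tag{9}$$

Hence $|G|\le1$ on $\overline{\mathbb C}_+$.

*3) Outer loop.* The function $L=1/G$ is analytic near $s=0$, with bounds that are uniform over $(\tau,\delta)\in[0,\tau_0]\times[0,1]$. It satisfies $L(0)=1$ and, by Table I,

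$$L'(0)=\varepsilon+\frac{\tau+\delta-\kappa(T-T_1)}{K}+2(T-T_2)\le\varepsilon+\mu=:\bar\mu.$$

Taylor's theorem gives condition (i) of Lemma 2 for some $\rho>0$. Because $L$ has real coefficients, it also gives

$$\operatorname{Im}L(j\omega)\le\bar\mu\omega+C'\omega^3,\qquad \operatorname{Re}L(j\omega)\le1+C'\omega^2\qquad(0<\omega\le\rho).$$

Together with (9), these yield (ii) for $\omega\le\rho$. For $\omega\ge\rho$, both parts of $L(j\omega)$ are at most $R^2$, and (9) gives $R^2\le(1+(\varepsilon\rho)^{-2})(R^2-1)$. So (ii) holds there too, after enlarging $C$.

Choose $0<\varepsilon<\bar lh_w-\mu$ and apply Lemma 2 with $\bar h=\bar lh_w$. For the law (6),

$$F(s,0)=q\,(1+\tau s+QB)\big[s^2+G(\gamma s+k_p)\big],\qquad H_l=\alpha_lH.$$

Thus $F(s,0)$ has no zeros in $\overline{\mathbb C}_+$, and $\sum_l\|H_l\|_\infty\le1$. ∎

**Corollary 1.** *Over all linear controllers (2)–(3), the Padé model has*

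$$h_{\min}=\frac{\sqrt{\delta_0(2\tau_0+\delta_0)}}{r},$$

*and the dead-time model has*

$$\frac{h_*}{r}\le h_{\min}\le\frac{\sqrt{13}}{3}\,\frac{h_*}{r}<1.21\,\frac{h_*}{r}.$$

*Proof.* The lower bounds come from Theorem 1. For the upper bounds, take $\alpha_r=1$ in Theorem 2. In the Padé model, the choice $K=\sqrt{1+2\tau_0/\delta_0}$ gives $\mu=h_*$.

In the dead-time model with $\tau_0\ge2\delta_0/3$, take $K=\sqrt{3\tau_0/(2\delta_0)}$. By the Cauchy–Schwarz inequality,

$$\mu=\frac{2}{\sqrt3}\sqrt{2\tau_0\delta_0}+\frac{\delta_0}{3}\le\sqrt{\frac43+\frac19}\;h_*=\frac{\sqrt{13}}{3}\,h_*.$$

If $\tau_0<2\delta_0/3$, take $K=1$. Then $\mu^2=(\tau_0+\delta_0)^2=h_*^2+\tau_0^2\le\frac43h_*^2$. ∎

### C. CTHP with Constant Gains

The next result shows that filters are needed for this improvement.

**Theorem 3.** *In either model, the minimum employable time headway over controllers with constant gains is $(\tau_0+\delta_0)/r$. It can be approached without feeding back the vehicle's own acceleration.*

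*Proof.* By Theorem 1(b), it suffices to prove the lower bound in the Padé model. Take $\delta=\delta_0$ and put $\beta=\delta_0/2$. Here $q=1$ and $p=p_1s+p_0$, so

$$
\begin{aligned}
(1+\beta s)M_\tau(s)={}&\tau\beta s^3+\big[\beta(1-p_1)+\tau(1-c\beta)\big]s^2\\
&+\big[1+p_1-c(\tau+\beta)-\beta p_0\big]s+(p_0-c).
\end{aligned}
$$

By Lemma 1(b), this real polynomial has no zeros in $\mathbb C_+$. Its leading coefficient is positive, so all its coefficients are nonnegative.

The constant term gives $p_0\ge c$. Letting $\tau\to0$ in the coefficient of $s^2$ gives $p_1\le1$. The coefficient of $s$ at $\tau=\tau_0$ then gives $c(\tau_0+2\beta)\le2$, which is $rh_w\ge\tau_0+\delta_0$.

For the upper bound, use $u_i=\xi_i$ with $\alpha_r=1$. In either model $L=(1+\tau s)/Q$, and

$$\operatorname{Im}L(j\omega)=\sin\phi+\tau\omega\cos\phi\le(\tau_0+\delta_0)\omega,$$

$$\operatorname{Re}L(j\omega)=\cos\phi-\tau\omega\sin\phi\le1+\tau_0\delta_0\omega^2.$$

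Condition (i) follows from Taylor's theorem, so Lemma 2 applies with $\bar\mu=\tau_0+\delta_0$. ∎

**Remark 2.** Remark 3 of [1] mentions a third-order actuator. The proof of Lemma 1(a), (b) applies to any real $Q$ that is analytic and bounded on $\overline{\mathbb C}_+$ with $Q(0)=1$. It therefore covers a cascade of $\nu\ge2$ equal lags with sum $\theta$. For constant gains, the polynomial

$$(s-c)(1+\theta s/\nu)^\nu+p_1s+p_0$$

must then have nonnegative coefficients. Its coefficient of $s^2$ gives $rh_w\ge(1-1/\nu)\theta$. For three equal lags, no constant gains achieve a headway below $2\theta/(3r)$, even if $\theta$ is known.

Table II collects the results, and we add four observations.

**Table II. Controller class and minimum employable time headway, for an unknown lag in $(0,\tau_0]$.**

| Controller | Delay element | $r\,h_{\min}$ |
|---|---|---|
| Constant gains | Either model, $\delta\in[0,\delta_0]$ | $\tau_0+\delta_0$ |
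| Any linear | Padé, $\delta=\delta_0$ or $\delta\in[0,\delta_0]$ | $h_*$ |
| Any linear | Dead time, $\delta\in[0,\delta_0]$ | between $h_*$ and $1.21h_*$ |
| Any linear | Dead time, $\delta=\delta_0$ | between $h_*/2$ and $1.21h_*$ |

(I) As $\delta_0\to0$, the constant-gain limit tends to $\tau_0/r$, while the limit for dynamic controllers is of order $\sqrt{\tau_0\delta_0}/r$. The improvement over the bound $2\tau_0/(1+r)$ of [1] is therefore unbounded as the dead time shrinks.

(II) Two links suffice. A small weight on the immediate predecessor, with the rest on the $r$-th, makes $\bar l$ as close to $r$ as desired.

(III) The design tolerates different lags and dead times in different vehicles. Each vehicle's acceleration is its own transfer function (7) applied to $\sum_l\alpha_la_{i-l}$. Starting from equilibrium, we therefore have $\|a_i\|_2\le\max_{1\le l\le r}\|a_{i-l}\|_2$.

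(IV) The results use the fact that the lag interval extends down to zero, as in [1]. For $\tau\in[\tau_1,\tau_0]$, the proof of Theorem 1(a) gives $rh_w\ge\delta_0\sqrt{(\delta_0+2\tau_0)/(\delta_0+2\tau_1)}$ in the Padé model. We do not claim that this bound is attained.

## IV. Numerical Illustration

Table III evaluates the formulas for the dead-time model with $\tau_0=0.5$ s, the value used in [1], and $r=1$. For other values of $r$, divide the three headway columns by $r$. The entries come from the closed-form expressions, not from simulation.

**Table III. Time headways in seconds.**

| $\delta_0$ (s) | Limit for constant gains | Threshold $\mu$ of law (6) | Lower bound $h_*$ |
|---|---|---|---|
| 0.03 | 0.530 | 0.210 | 0.176 |
| 0.10 | 0.600 | 0.398 | 0.332 |
| 0.20 | 0.700 | 0.583 | 0.490 |

In the first row $K=5$, and the filters are

$$B(s)=4\,\frac{1+0.01s}{1+0.11s},\qquad N(s)=5\,\frac{(1+0.018s)^2}{(1+0.11s)^2}.$$

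At 30 m/s, the speed-dependent part of the gap can then approach 6.3 m. Constant gains need at least 15.9 m, and no linear controller can go below about 5.3 m.

## V. Conclusions

With an unknown lag in $(0,\tau_0]$ and an unknown dead time in $[0,\delta_0]$, identical linear controllers that use the motion of $r$ predecessors need a time headway of at least $\sqrt{\delta_0(2\tau_0+\delta_0)}/r$. This bound is exact in the Padé model. For a true dead time we have not found the exact constant; it is determined here to within a factor of $\sqrt{13}/3$.

The bounds do not cover adaptive or nonlinear controllers, or schemes that transmit the command $u_{i-1}$, such as [16]. The construction uses small position gains near its threshold, so spacing errors then decay slowly. The smallest headway compatible with a prescribed decay rate remains to be determined.

## Appendix A. Proofs of Lemma 1 and Theorem 1

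We use three classical facts about analytic functions on $\mathbb C_+$. See [17] for the representation in (F1) and the Phragmén–Lindelöf principle in (F3).

**(F1)** If $\operatorname{Re}Z\ge0$ and $sZ(s)\to b$ as $s\downarrow0$, then $\operatorname{Re}(Z(s)-b/s)\ge0$. The term $b/s$ is the contribution of the atom at the origin in the Herglotz representation of $Z$.

**(F2)** If $\operatorname{Re}Y>0$, $Y$ is real on the positive axis and $Y(c)=1$, then $Y(\sigma)\le\sigma/c$ for $\sigma\ge c$. This follows from the Schwarz–Pick inequality $|(Y(\sigma)-1)/(Y(\sigma)+1)|\le(\sigma-c)/(\sigma+c)$.

**(F3)** If $|f|\le A$ and $f(s)=O(e^{-\delta s})$ as $s\to+\infty$ along the real axis, then $|f(s)|\le Ae^{-\delta\operatorname{Re}s}$. To see this, apply the Phragmén–Lindelöf principle to $e^{\delta s}f(s)$, first in each quadrant and then in the half-plane.

We also use a continuation argument. Fix $\tau>0$ and let $(w,\delta)$ move along a compact path. The first term of $F$ dominates the second on large semicircles in $\overline{\mathbb C}_+$, uniformly along the path. By the argument principle, the number of zeros of $F(\cdot,w)$ in $\mathbb C_+$ is constant if no zero occurs on the imaginary axis.

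*Proof of Lemma 1.* By (3), $n(s)/s$ is a polynomial, and the bracket defining $p$ vanishes at $s=0$. So $p$ is a polynomial, and its degree is at most $m+1$.

(a) Wherever $F(s,0)\neq0$, we can write

$$F(s,w)=F(s,0)\prod_{k=1}^r\big(1-z_k(s)w\big), \tag{10}$$

where the $z_k(s)$ are the roots of $z^r-\sum_lH_l(s)z^{r-l}$. The stated condition therefore implies string stability.

Conversely, string stability and (10) give $F(j\omega,w)\ne0$ for all $|w|<1$. Continuation from $w=0$ shows that there are no zeros in $\mathbb C_+$ either.

(b) By (a), $|z_k(s)|\le1$ on $\mathbb C_+$. The function $F(\cdot,1)$ is not identically zero, so Hurwitz's theorem, applied as $w\uparrow1$, shows that it has no zeros in $\mathbb C_+$. Logarithmic differentiation of (10) at $w=1$ gives

$$Z(s):=r+\frac{2Q(s)\tilde n(s)}{F(s,1)}=\sum_{k=1}^r\frac{1+z_k(s)}{1-z_k(s)}.$$

Thus $Z$ is analytic on $\mathbb C_+$ and $\operatorname{Re}Z\ge0$.

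By (3), $F(s,1)=h_w\tilde n(0)s+O(s^2)$, so $Z(s)=2/(h_ws)+O(1)$ near the origin. By (F1), the function $Z_1=Z-2/(h_ws)$ has nonnegative real part. It tends to $r$ as $s\to+\infty$, so the minimum principle gives $\operatorname{Re}Z_1>0$ throughout $\mathbb C_+$. Finally,

$$F(s,1)Z_1(s)=r\Big(1-\frac cs\Big)\big[s^2q(1+\tau s)-Qn\big]+2Q\tilde n=rs\,M_\tau(s).$$

Hence $M_\tau$ has no zeros in $\mathbb C_+$.

(c) We may assume $\delta>0$. In the Padé model $Q(2/\delta)=0$, so $0<Z_1(2/\delta)=r-\delta/h_w$. This gives $c\delta<2$.

In the dead-time model, $f=(Z-r)/(Z+r)$ is bounded by one and is $O(e^{-\delta s})$ on the positive axis. By (F3), $f(s)\le e^{-\delta s}$ for $s>0$. Since $f(s)=1-rh_ws+O(s^2)$, we get $rh_w\ge\delta$, that is, $c\delta\le2$. ∎

*Proof of Theorem 1.* We begin with a step common to (a) and (c). Take $\delta=\delta_0$ and fix $\tau_1\in(0,\tau_0)$.

The function $M_\tau(s)$ is affine in $\tau$. By Lemma 1(b), for each $s\in\mathbb C_+$ the segment from $M_{\tau_1}(s)$ to $M_{\tau_0}(s)$ avoids the origin. The ratio of its endpoints therefore avoids $(-\infty,0]$, and the principal square root

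$$Y(s)=\sqrt{M_{\tau_0}(s)/M_{\tau_1}(s)}$$

is analytic with positive real part. It is real on the positive axis. By (5), $M_\tau(c)$ does not depend on $\tau$, so $Y(c)=1$.

Put $\sigma=2/\delta_0$. Lemma 1(c) gives $\sigma\ge c$, and (F2) gives

$$rh_w=\frac2c\ge\delta_0\,Y(\sigma). \tag{11}$$

Define also

$$Y_0(s)=\sqrt{\frac{1+\tau_0s}{1+\tau_1s}},$$

and note that $\delta_0Y_0(\sigma)\to h_*$ as $\tau_1\to0$.

(a) In the Padé model $Q(\sigma)=0$, so (5) gives $Y(\sigma)=Y_0(\sigma)$. Let $\tau_1\to0$ in (11).

(b) Fix $\tau\in(0,\tau_0]$ and $|w|<1$. For $\omega\ne0$, the Padé element with parameter $\delta$ equals $e^{-j\omega\delta'}$ at $s=j\omega$, where

$$\delta'=\frac2\omega\arctan\frac{\omega\delta}{2}\in[0,\delta].$$

At $\omega=0$ the two models agree. By Lemma 1(a) for the dead-time model, the Padé version of $F(\cdot,w)$ thus has no imaginary zeros for any $\delta\in[0,\delta_0]$.

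The models also agree at $\delta=0$, where there are no zeros in $\mathbb C_+$. Continuation in $\delta$ and Lemma 1(a) give robust string stability in the Padé model. Part (a) now applies.

(c) On $\mathbb C_+$ we have $|\arg Y|<\pi/2$ and $|\arg Y_0|<\pi/4$. Hence $\zeta=Y/Y_0$ satisfies $|\arg\zeta|<3\pi/4$. The function $f=(\zeta-1)/(\zeta+1)$ is therefore analytic and bounded by $\tan(3\pi/8)=1+\sqrt2$.

Since $\deg p\le m+1$, equation (5) gives

$$M_\tau(s)=(s-c)q(s)(1+\tau s)\big[1+O(e^{-\delta_0s})\big]\qquad(s\to+\infty).$$

So $f(s)=O(e^{-\delta_0s})$ on the positive axis, and (F3) yields

$$|f(\sigma)|\le(1+\sqrt2)\,e^{-2}<\tfrac13.$$

It follows that $\zeta(\sigma)=(1+f(\sigma))/(1-f(\sigma))>1/2$. Substitute $Y(\sigma)>Y_0(\sigma)/2$ in (11) and let $\tau_1\to0$. ∎

## Appendix B. Proof of Lemma 2

Fix $h'\in(\bar\mu,\bar h)$. For small $\eta>0$, choose

$$k_a=1-\eta,\qquad k_v=\eta/h',\qquad k_p=\eta^2.$$

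Then $\gamma=\eta/h'+\bar h\eta^2$. All estimates below are uniform over the family.

*1) Stability.* The denominator of (7) equals $k_p$ at the origin. Suppose that it vanishes at some $s\in\overline{\mathbb C}_+$ with $s\ne0$. Since $|G|\le1$, we have $|s|^2\le\gamma|s|+k_p$. Hence $|s|^2\le\gamma^2+2k_p=O(\eta^2)$.

For small $\eta$, condition (i) therefore applies. Taking real parts in $sL(s)+\gamma+k_p/s=0$ gives $\gamma\le C|s|^2=O(\eta^2)$. This contradicts $\gamma\ge\eta/h'$ when $\eta$ is small.

*2) Magnitude.* We have $H(0)=1$. For $\omega>0$, the inequality $|H(j\omega)|\le1$ is equivalent to

$$\omega^2(R^2-k_a^2)-2\gamma\omega\operatorname{Im}L-2k_p(\operatorname{Re}L-k_a)+\gamma^2-k_v^2\ge0.$$

By (ii), the left side is at least

$$\omega^2(R^2-1)\big[1-2C\gamma-2Ck_p\big]+\omega^2\big[1-k_a^2-2\gamma\bar\mu-2Ck_p\big]+\big[\gamma^2-k_v^2-2k_p\eta\big].$$

The first bracket is $1-O(\eta)$. The second is $2\eta(1-\bar\mu/h')+O(\eta^2)$. The third is at least $2\eta^3(\bar h/h'-1)$. All three are positive for small $\eta$, and $R\ge1$. Hence $\|H\|_\infty\le1$. ∎

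## References

[1] S. Darbha, S. Konduri and P. R. Pagilla, "Benefits of V2V communication for autonomous and connected vehicles," arXiv:1803.02900, 2018; *IEEE Trans. Intell. Transp. Syst.*, vol. 20, no. 5, 2019.

[2] D. Swaroop and K. R. Rajagopal, "A review of constant time headway policy for automatic vehicle following," *Proc. IEEE Intell. Transp. Syst. Conf.*, 2001.

[3] R. Rajamani and C. Zhu, "Semi-autonomous adaptive cruise control systems," *IEEE Trans. Veh. Technol.*, vol. 51, no. 5, 2002.

[4] Y. Bian, Y. Zheng, W. Ren, S. E. Li, J. Wang and K. Li, "Reducing time headway for platooning of connected vehicles via V2V communication," *Transp. Res. C*, vol. 102, 2019.

[5] E. Abolfazli, B. Besselink and T. Charalambous, "On time headway selection in platoons under the MPF topology in the presence of communication delays," *IEEE Trans. Intell. Transp. Syst.*, 2022.

[6] G. Ma, P. R. Pagilla and S. Darbha, "Benefits of V2V communication in connected and autonomous vehicles in the presence of delays in communicated signals," arXiv:2404.08879, 2024.

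[7] G. Ma, P. R. Pagilla and S. Darbha, "Parasitic actuation delay limits the minimum employable time headway in connected and autonomous vehicles," arXiv:2509.20722, 2025.

[8] L. Xiao and F. Gao, "Practical string stability of platoon of adaptive cruise control vehicles," *IEEE Trans. Intell. Transp. Syst.*, vol. 12, no. 4, 2011.

[9] P. Wijnbergen, R. de Haan and E. Lefeber, "Analysis and experimental validation of decentralized controllers for delayed spacing policies in vehicle-platooning," arXiv:2508.14587, 2025.

[10] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

[11] A. Farnam and A. Sarlette, "About string stability of a vehicle chain with unidirectional controller," arXiv:1810.12616, 2018.

[12] O. Brune, "Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency," *J. Math. Phys.*, vol. 10, 1931.

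[13] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, no. 1, 1980.

[14] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, no. 7, 2007.

[15] H. Xing, J. Ploeg and H. Nijmeijer, "Padé approximation of delays in cooperative ACC based on string stability requirements," *IEEE Trans. Intell. Veh.*, vol. 1, no. 3, 2016.

[16] J. Ploeg, N. van de Wouw and H. Nijmeijer, "$\mathcal L_p$ string stability of cascaded systems: Application to vehicle platooning," *IEEE Trans. Control Syst. Technol.*, vol. 22, no. 2, 2014.

[17] M. Rosenblum and J. Rovnyak, *Topics in Hardy Classes and Univalent Functions*, Birkhäuser, 1994.
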